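# A Model of Repeated Presidential Debates: Sharp Limits on Unraveling

Claude

*Autonomous unpublished manuscript*

## Abstract

Klunover and Morgan (2020) show that a challenger who privately knows her quality never refuses a presidential debate. We determine how far this extends to a series of at most $n$ debates, in each round of which the incumbent announces first and either candidate can end the series. We retain their assumption that the chance of winning a debate is concave in quality, and we assume that an unexpected acceptance signals above-average quality. The challenger then never refuses in equilibrium if $n\le2$. The bound rises to 3 if electoral noise is unimodal or debates are Tullock lotteries, and to 4 if both conditions hold. All four bounds are exact: beyond each, there are examples with an equilibrium in which refusal has probability arbitrarily close to one. With a long series, small normal noise and a suitable prior, any two disjoint compact sets of positive qualities can be made to accept and to refuse, respectively, provided that the second contains a quality below the incumbent's.

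## 1. Introduction

Presidential debates usually come in a series. Three were held in every US election from 2000 to 2016. A series can also be cut short, as in 2024, when Donald Trump declined to meet Kamala Harris a second time. A candidate who is invited to a first debate must therefore anticipate which results will lead her rival to ask for another.

Klunover and Morgan (2020), henceforth KM, study a single debate between an incumbent of known quality and a privately informed challenger. Their central result is that the challenger always accepts, since a refusal would be worse news than a defeat. Her announcement thus reveals nothing, and the incumbent alone decides whether a debate takes place. KM call this the "dictatorship of the incumbent."

We ask two questions: 1) For how many debates does this conclusion remain true? and 2) What can happen once it fails?

To answer them, we repeat the KM game for up to $n$ rounds. The incumbent announces first in each round, and a refusal by either side ends the series. We assume that an unexpected acceptance is attributed to challengers of above-average quality.

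The answer to the first question depends on two familiar assumptions: that the noise in the election is unimodal, and that debates are decided by the lottery of Tullock (1980). Without them, the conclusion holds for two debates. Each assumption adds exactly one more.

**Table 1.** The largest number of rounds, $n^*$, for which the challenger accepts in every equilibrium of every model in the class.

| | Arbitrary noise | Unimodal noise |
|---|---|---|
| Any concave success function | 2 | 3 |
| Tullock debates | 3 | 4 |

As for the second question, beyond each bound there are examples in which the challenger refuses with probability close to one. With arbitrary noise, one equilibrium can elect the challenger with probability close to one while another elects the incumbent with probability close to one. An equilibrium in which everyone accepts always exists, but from four rounds on it can fail the D1 criterion, even with normal noise. Finally, for any concave success function, a long series with small normal noise and a suitable prior can make acceptance and refusal alternate any number of times as quality rises.

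The reason is that the incumbent quits while she is ahead. A hopeless challenger loses the first debate, the series ends, and she keeps the benefit of the doubt. A mediocre challenger may win the first debate and then be drawn into further debates that expose her. She can therefore have more to fear than a weaker type.

Section 2 sets out the model. Section 3 establishes Table 1, section 4 treats long series, and section 5 concludes.

**Review of the literature**

The closest work is KM, whose Lemma 2 concerns $n=1$ and adapts the unraveling argument of Grossman (1981) and Milgrom (1981). We know of no earlier determination of how many rounds that argument survives.

Unraveling is known to fail when disclosure is costly (Verrecchia, 1983) or the sender may lack evidence (Dye, 1985). Rosar (2017) and Harbaugh and Rasmusen (2018) design tests for an agent who may decline them. Feltovich et al. (2002) obtain non-monotone signaling from a noisy outside signal. Here there is no cost, no outside signal and no designer. Every type can take the same binary test, and refusal results only from an opponent's optimal decision about when testing ends.

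The incumbent's problem is one of persuasion by stopping a public flow of information, as in Brocas and Carrillo (2007), Gul and Pesendorfer (2012) and Henry and Ottaviani (2019). Our tangent-line arguments are the usual ones in persuasion (Kamenica and Gentzkow, 2011). The likelihood-ratio walk and the conjugate pairs of success probabilities used for section 4 come from Wald (1947).

On the empirical side, Casey and Glennerster (2024) find that publicizing candidates' decisions sharply raises participation in debates. Bowles and Larreguy (2025) study which candidates choose to take part.

## 2. The Model

The incumbent's quality $q_I\in(0,1]$ is commonly known. The challenger privately knows her quality $q$. The prior $p$ has a positive density on $(0,\infty)$ and a finite mean $\bar q$.

Given $q$, the challenger wins each debate independently with probability $\theta(q)$. We suppress the dependence on $q_I$ and assume, following KM, that

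(1) $\theta$ is continuous, strictly increasing and strictly concave, with $\theta(0)=0$ and $\lim_{q\to\infty}\theta(q)=1$.

Debates are *Tullock* if $\theta(q)=q/(q+q_I)$.

*2.1 The voter*

The voter sees all announcements and results. If her final expectation of $q$ is $m$, she elects the challenger when $m-q_I>\varepsilon$. The noise $\varepsilon$ is independent of everything else and has a continuous, strictly increasing distribution function $G$. The challenger is thus elected with probability
$$U(m)=G(m-q_I).$$
The noise is *unimodal* if it has a density that is nondecreasing up to some point and nonincreasing thereafter.

*2.2 Timeline*

1. The incumbent announces P (participate) or NP.
2. If she announces P, the challenger accepts (P) or refuses (NP).
3. If both announce P, a debate is held. Play returns to step 1 unless $n$ debates have been held.
4. After any NP, or after $n$ debates, $\varepsilon$ is realized and the election takes place.

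For $n=1$, this is the incumbent-first game in section 4 of KM.

*2.3 Candidates*

Each candidate maximizes her probability of being elected. An *equilibrium* is a perfect Bayesian equilibrium, possibly in mixed strategies, with the following beliefs. The incumbent and the voter share a belief, which the incumbent's announcements do not affect. After every history, this belief is updated by Bayes' rule whenever possible. After an acceptance that had probability zero, it is conditioned on $q\ge a$ for some $a$ no smaller than its current mean.

The last requirement strengthens that of KM, who allow any $a\ge0$. Its only role is to exclude equilibria in which everyone refuses. Our examples contain no unexpected acceptances and do not depend on it.

In a *pooling equilibrium*, the challenger accepts with probability one after every history. One always exists, since refusals can be attributed to $q=0$. In a *refusal equilibrium*, the incumbent announces P in the first round and the challenger refuses with probability strictly between zero and one.

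## 3. Results

*3.1 Mandatory participation of the challenger*

Suppose for now that the challenger cannot refuse. Let her quality have a distribution $\mu$ on $(0,\infty)$ that has a finite mean and is not a point mass. After $w$ wins and $l$ losses by the challenger, which we call the *score* $(w,l)$, define
$$Z_{wl}=\int\theta^w(1-\theta)^l\,d\mu,\qquad \pi_{wl}=\frac{Z_{w+1,l}}{Z_{wl}},\qquad m_{wl}=\frac{\int q\,\theta^w(1-\theta)^l\,d\mu}{Z_{wl}},\qquad u_{wl}=U(m_{wl}).$$
Thus $\pi_{wl}$ is the probability of a win in the next debate and $m_{wl}$ is the posterior mean. The incumbent minimizes the challenger's probability of election. Its value is $V_{wl}=u_{wl}$ if $w+l=n$, and otherwise

(2) $V_{wl}=\min\{u_{wl},\ \pi_{wl}V_{w+1,l}+(1-\pi_{wl})V_{w,l+1}\}$.

A *rule* gives a probability of stopping after each sequence of results of length $1,\dots,n-1$. It is *optimal* if, after each such sequence, it uses only actions that attain the minimum in (2).

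Given a rule, let $v(x)$ be the payoff, when the first debate is held, of a challenger who wins each debate with probability $x$. This is a polynomial of degree at most $n$. For an optimal rule,

(3) $\int v(\theta(q))\,d\mu=\pi_{00}V_{10}+(1-\pi_{00})V_{01}$.

***Lemma 1***

*(i) $\pi_{wl}$, $m_{wl}$ and $u_{wl}$ strictly increase in $w$ and strictly decrease in $l$.*

*(ii) $V_{w,l+1}\le V_{wl}\le V_{w+1,l}$ whenever $w+l<n$.*

*(iii) With at most two rounds left, the challenger's continuation payoff is nondecreasing in $x$ under any rule.*

*(iv) If debates are Tullock, then $m_{w,l+1}=q_IZ_{w+1,l}/Z_{w,l+1}$, and hence $\theta(m_{w,l+1})=\pi_{wl}$.*

Proofs are collected in the appendix.

*3.2 Equilibrium*

KM's argument uses the monotonicity of $v$, which can fail from three rounds on. The next lemma takes its place. Throughout, $n^*$ is the relevant entry of Table 1.

***Lemma 2*** *Let $n\le n^*$, let $\mu$ be atomless, and let the rule be optimal. If $v(\theta(\cdot))\ge r$ holds $\mu$-almost everywhere, then no quality $q\ge0$ satisfies $v(\theta(q))\le r\le U(q)$.*

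Think of $\mu$ as describing those who accept, and of $r$ as the payoff from refusing. Some refuser must be at least as good as the average refuser. The lemma says that she would rather debate.

***Proposition 1*** *If $n\le n^*$, then every equilibrium is pooling. The first debate is held if (3), computed with $\mu=p$, is below $U(\bar q)$, and is not held if it is above.*

*3.3 Refusal equilibria*

We build examples with finitely many types and then pass to priors with a density. A *configuration* consists of:

- finitely supported distributions $\mu$ (acceptors) and $\nu$ (refusers);
- a refusal probability $\rho\in(0,1)$;
- compact sets $A\supseteq\operatorname{supp}\mu$ and $R\supseteq\operatorname{supp}\nu$.

Let $c$ be the mean of $\nu$ and let $r=U(c)$. The configuration is *strict* if every optimal pure rule for $\mu$ satisfies

(4) $v>r$ on $\theta(A)$ and $v<r$ on $\theta(R)$,

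(5) $\rho r+(1-\rho)\int v(\theta(q))\,d\mu<U\big(\rho c+(1-\rho)m_{00}\big)$.

Condition (5) says that the incumbent wants to issue the first invitation.

***Lemma 3*** *Take a strict configuration, and let the priors $p_j$ converge weakly to $\rho\nu+(1-\rho)\mu$, with convergence of means to its mean. For large $j$, there is a refusal equilibrium in which all types in $A$ accept the first debate and all types in $R$ refuse it. The probability of refusal tends to $\rho$ and the payoff from refusal tends to $r$.*

***Proposition 2*** *Fix a cell of Table 1, any $n>n^*$ and any $\delta>0$. Some model in that cell has a refusal equilibrium in which the probability of refusal exceeds $1-\delta$. Moreover:*

*(i) In both cells with arbitrary noise, the model can be chosen so that the challenger is elected with probability above $1-\delta$ in this equilibrium, and below $\delta$ in every pooling equilibrium.*

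*(ii) In the cell with unimodal noise and any success function, the noise can be standard normal and $\theta(q_I)=1/2$.*

*(iii) In the cell with unimodal noise and Tullock debates, the noise can be a mixture of two normal distributions with mean zero.*

A limiting case of (ii) shows the mechanism. Let $n=4$, $q_I=1/2$ and $\theta(q)\approx q$ on $[0,1]$. Rescale payoffs so that $U(0)=0$ and $U(1)=1$. Acceptors have quality near 0 or near 1, in proportions that make the posterior mean 0.4 after an opening loss. The incumbent stops after such a loss. After an opening win, she continues at least until the challenger has lost twice or the rounds run out.

A hopeless challenger then obtains $U(0.4)\approx0.396$ by accepting. A challenger of quality 0.39 obtains only about 0.373. If the latter is the type who refuses, refusal pays $U(0.39)\approx0.386$, so both are acting optimally.

One might hope to discard such equilibria in favor of pooling, but a standard refinement can reject pooling instead. Refusal pays the same to every type, so the D1 criterion (Cho and Kreps, 1987) attributes an unexpected refusal to the types with the lowest payoff from accepting. We say that a pooling equilibrium *passes the D1 test* if some belief concentrated on the minimizers of $v(\theta(\cdot))$ deters refusal in the first round.

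***Proposition 3*** *If $n\le n^*$, every pooling equilibrium passes the D1 test. For every $n\ge4$, there is a model with standard normal noise that has a refusal equilibrium and in which no pooling equilibrium passes the test.*

The refusal probability in this last example is small, unlike in Proposition 2.

## 4. Long series of debates

In a long series, the failure occurs for every success function, and the set of refusers can take almost any shape.

***Proposition 4*** *Fix $q_I$, any $\theta$ satisfying (1), and $\delta>0$. Let $A$ and $R$ be disjoint nonempty compact subsets of $(0,\infty)$ with $\min R<q_I$. Let the noise be $N(0,\sigma^2)$ with $\sigma$ sufficiently small. Then for all sufficiently large $n$, there are a prior and a refusal equilibrium in which:*

*(i) every type in $A$ accepts the first debate;*

*(ii) every type in $R$ refuses it;*

*(iii) the probability of refusal exceeds $1-\delta$.*

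In the construction, the incumbent debates until the challenger falls behind. Better challengers last longer, so different types are stopped at different times. The prior can be chosen to make some stopping times more flattering than others.

The incumbent's freedom to stop is essential. If all $n$ debates had to be accepted as a package, $v$ would be increasing by Lemma 1(i), and KM's argument would apply unchanged.

## 5. Conclusion

Under our belief restriction, the challenger's acceptance is guaranteed for exactly two, three or four debates, depending on the class of models. In longer series her announcement can be informative, and those who refuse need not be the weakest.

Our examples use specially chosen priors, and we make no claim about how common they are. In Propositions 2(iii) and 4, the gains from refusing are also small. We have not found the exact bound for Tullock debates with a single normal noise distribution. It is at least four by Proposition 1 and finite by Proposition 4.

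## Appendix

**Proof of Lemma 1:** (i) A win reweights the belief by $\theta$, and a loss by $1-\theta$. Two strictly increasing functions of a nondegenerate variable have positive covariance, which gives the claim.

(ii) Use backward induction on $w+l$. Suppose that $V_{w,l+1}\le V_{w+1,l}$, as is true at the final level. Since $u_{wl}>u_{w,l+1}\ge V_{w,l+1}$, equation (2) places $V_{wl}$ between these two numbers. Applying this to adjacent scores shows that values at level $w+l$ are again ordered by the number of wins.

(iii) With one round left, this follows from (i). With two left at $(w,l)$, the payoff after a win is at least $u_{w+1,l+1}$ and the payoff after a loss is at most $u_{w+1,l+1}$. Both are nondecreasing in $x$, and raising $x$ shifts weight to the former.

(iv) Integrate the identity $q(1-\theta(q))=q_I\theta(q)$ against $\theta^w(1-\theta)^l\,d\mu$. QED

**Proof of Lemma 2:** Subtract $r$ from $U$, and hence from $u$, $V$ and $v$. Suppose that $v(t)\le0\le U(q)$, where $t=\theta(q)$. By (3),

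(6) $Z_{10}V_{10}+Z_{01}V_{01}\ge0$.

Since $V\le u$ and $u_{01}<u_{10}$, we have $u_{10}>0$. Thus $v(1)\ge u_{10}>0$, and $v$ is a nonzero polynomial.

Let $a=\inf\operatorname{supp}\mu$. Every posterior mean exceeds $a$, so $U(a)<v(t)\le U(q)$ and $a<q$. As $\mu$ is atomless, it follows that

(7) $v(s)>0\ge v(t)$ for some $s\in(0,t)$.

For $n\le2$, this contradicts Lemma 1(iii).

For larger $n$ we use a form of Descartes' rule of signs: if a polynomial $P(o)=\sum a_ko^k$ satisfies $P(o')>0\ge P(o'')$ with $0<o'<o''$, then $a_i>0>a_j$ for some $i<j$. Indeed, otherwise $P(o)/o^k$ would be nondecreasing for a suitable $k$.

*Three rounds.* Let $f(\cdot)$ be the challenger's expected payoff given the sequence of wins (W) and losses (L) that would occur if all three debates were held. Let $b_k$ be the average of $f$ over sequences with $k$ wins. Then
$$v(x)=(1-x)^3\sum_k\binom3k b_k\Big(\frac{x}{1-x}\Big)^k.$$

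As in Lemma 1(iii), changing a loss to a win in round 2 or 3 cannot lower $f$. Hence $f(WLL)\le f(WLW)$ and $f(LLW)\le f(LWW)$. Also, $f(LWL)\le u_{11}\le f(WWL)$. So $b_1\le b_2$. Since $b_3>0$, the sign rule and (7) give $b_0>0>b_1$.

Both $f(LWL)$ and $f(LLW)$ are at least $f(LLL)=b_0>0$. Therefore
$$u_{02}<u_{12}\le f(WLL)<0.$$
For $f(LLL)$ to be positive, the incumbent must then stop at $(0,1)$ with positive probability, and $u_{01}>0$. Because that stop is optimal,

(8) $0<u_{01}\le\pi_{01}u_{11}+(1-\pi_{01})u_{02}$.

After an opening loss, type $t$ obtains at least $f(LLL)>0$. Her payoff after an opening win must thus be negative. That payoff is at least $tu_{11}+(1-t)u_{12}$, so

(9) $tu_{11}+(1-t)u_{02}<0$.

By (8) and (9), $t<\pi_{01}$.

If debates are Tullock, then $t<\pi_{01}<\pi_{11}=\theta(m_{12})$. Hence $U(q)<u_{12}<0$, a contradiction.

Suppose instead that the noise is unimodal. Concavity of $\theta$ gives $\theta(m_{01})\ge\pi_{01}$, and then $\theta(tm_{01}/\pi_{01})\ge t$. Since $m_{01}=\pi_{01}m_{11}+(1-\pi_{01})m_{02}$,
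$$q\le \frac{t\,m_{01}}{\pi_{01}}\le z:=tm_{11}+(1-t)m_{02},\qquad m_{02}<z<m_{01}.$$
Write $S(a,b)=(U(b)-U(a))/(b-a)$. By (8), $S(m_{02},m_{01})\le S(m_{01},m_{11})$. By unimodality,
$$S(z,m_{01})\ge\min\{S(m_{02},z),\ S(m_{01},m_{11})\}.$$
Whichever term is the smaller, we get $S(z,m_{01})\ge S(m_{02},m_{01})$. So $U(z)$ lies weakly below the chord over $[m_{02},m_{01}]$, and by (8) weakly below the chord over $[m_{02},m_{11}]$. By (9), $U(q)\le U(z)<0$, a contradiction.

*Four rounds.* Debates are now Tullock and the noise is unimodal. Choose units in which $q_I=1$, so that $t=q/(1+q)$. By Lemma 1(iv),

(10) $u_{w,l+1}\le0$ implies $m_{w,l+1}\le q$ and $\pi_{wl}\le t$.

Let $X_{WW},X_{WL},X_{LW},X_{LL}$ be type $t$'s continuation payoffs after two debates. Let $\lambda$ and $\kappa$ be the probabilities of stopping after an opening win and an opening loss. For $e\in\{W,L\}$, set
$$F_{We}=\lambda u_{10}+(1-\lambda)X_{We},\qquad F_{Le}=\kappa u_{01}+(1-\kappa)X_{Le}.$$
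The polynomial $F_{LL}+(F_{WL}+F_{LW})o+F_{WW}o^2$ equals $(1+q)^2v(t)\le0$ at $o=q$. By Lemma 1(iii), it is at least $v(s)/(1-s)^2>0$ at $o=s/(1-s)$. The sign rule leaves two possibilities:

(I) $F_{LL}>0>qF_{WW}+F_{WL}+F_{LW}$, or

(II) $F_{WL}+F_{LW}>0>F_{WW}$.

We exclude both. Put
$$M_0=tu_{22}+(1-t)u_{13},\qquad M_1=tu_{31}+(1-t)u_{22}.$$
By Lemma 1(i):

(11) If the incumbent continues at $(0,2)$, type $t$ obtains at most $M_0$. If she continues at $(1,1)$, the payoff lies in $[M_0,M_1]$. If she continues at $(2,0)$, it is at least $M_1$.

An optimal stop pays $V_{wl}$, and $V_{wl}\le\pi_{wl}u_{w+2,l}+(1-\pi_{wl})u_{w+1,l+1}$ when $w+l=2$. Together with (10), (11), $\pi_{02}<\pi_{12}$ and $\pi_{11}<\pi_{21}$, this gives:

(12) If $u_{13}\le0$, then $X_{LL}\le M_0$. If $u_{22}\le0$, then $X_{WL},X_{LW}\le M_1$.

*Case 1: $\kappa u_{01}\le0$.*

Suppose (II) holds. Since $u_{20}>u_{10}>0$, the inequality $F_{WW}<0$ requires $M_1\le X_{WW}<0$. Hence $u_{22}<0$. By (12), $F_{WL}\le F_{WW}<0$ and $F_{LW}\le0$, contradicting (II).

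Suppose (I) holds. Then $C:=X_{LL}>0$.

If $u_{01}>0$, then $\kappa=0$ and $u_{11}>0$. Also $M_0>0$, directly if $u_{13}>0$ and by (12) otherwise. By (11), $F_{WW}$, $F_{WL}$ and $F_{LW}$ are all positive, contradicting (I).

So $u_{01}\le0$. Then $u_{02}<0$, and (11) gives $0<C\le M_0<u_{22}$. Since $X_{LW}\ge\min\{u_{11},M_0\}$ and $F_{LW}=F_{LL}+(1-\kappa)(X_{LW}-C)$, we have

(13) $F_{LW}\ge u_{01}$ and $F_{LW}>\min\{0,\ u_{11}-C\}$.

By (6) and Lemma 1(iv), $m_{01}V_{10}\ge-V_{01}\ge-u_{01}\ge0$. By (10) and (13), it follows that $V_{10}\ge0$ and $qV_{10}+F_{LW}\ge0$.

The number $qF_{WW}+F_{WL}$ is an average of $(1+q)u_{10}$ and numbers $qD+E$. Here $D$ is the payoff from stopping or from continuing after WW, and $E$ is the same after WL. In particular, $E\ge\min\{u_{11},M_0\}$. We contradict (I) by showing that each number in this average is at least $-F_{LW}$.

- We have $(1+q)u_{10}\ge qV_{10}$.
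- If $D=u_{20}$ and $E\ge0$, then $qD+E\ge qV_{10}$.
- If $D=u_{20}$ and $E<0$, then $E=u_{11}$, and $\pi_{10}\le t$ by (10). So $qD+E=(1+q)(tu_{20}+(1-t)u_{11})\ge(1+q)V_{10}$.
- If the incumbent continues after WW and $u_{11}\ge0$, then $qD+E\ge qu_{22}+u_{13}=(1+q)M_0\ge C>-F_{LW}$.
- If she continues after WW and $u_{11}<0$, note that every ending from $(0,2)$ other than $(2,2)$ pays less than $u_{11}$. Hence
$$(1+q)^2C\le q^2u_{22}+(1+2q)u_{11}<q(qu_{22}+2u_{11}).$$
So $qu_{22}+2u_{11}>C$, and $qD+E\ge qu_{22}+u_{11}>C-u_{11}>-F_{LW}$.

*Case 2: $\kappa u_{01}>0$.*

Now $V_{11}\ge V_{01}=u_{01}>0$. Let $E=tX_{21}+(1-t)X_{12}$ be type $t$'s payoff when the incumbent continues at $(1,1)$ and then plays optimally, where $X_{21}$ and $X_{12}$ are her payoffs at the next two scores. It suffices to show that every such $E$ is positive. Indeed, (11) then makes $F_{WW}$, $F_{WL}$ and $F_{LW}$ positive, which excludes (I) and (II).

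Suppose that $E\le0$. Then $M_0\le0$ and $u_{13}<0$. By (10), $m_{03}<q$ and $\pi_{12}\le t$, so $X_{12}\ge V_{12}$.

If $u_{22}\le0$, then $\pi_{11}<\pi_{21}\le t$ and $X_{21}\ge V_{21}$. This gives $E\ge tV_{21}+(1-t)V_{12}\ge V_{11}>0$. Hence $u_{22}>0$, and $U$ has a zero $c\in(m_{13},m_{22})$, with $c\le q$ and $c<m_{01}$.

We claim that

(14) $m_{22}\le1+q$.

Otherwise, let $S=S(c,m_{22})$. Using $M_0\le0$,
$$S<u_{22}\le-u_{13}/q\le-u_{13}/c<S(m_{13},c).$$
Thus the density $U'$ exceeds $S$ somewhere to the left of $c$ and is at most $S$ somewhere in $(c,m_{22})$. By unimodality, $U(m)\ge S\cdot(m-c)$ on $[c,m_{22}]$, and beyond $m_{22}$ the function $U$ is concave with slope at most $S$.

Define $\tilde U(m)=S\cdot(m-c)$ for $m\le m_{22}$ and $\tilde U(m)=U(m)$ for $m\ge m_{22}$. This function is concave, and $\tilde U(m_{01})\le u_{01}$. It equals $U$ at $m_{22}$ and $m_{31}$. It exceeds $U$ at $m_{04}$ and $m_{13}$, since there $\tilde U\ge-Sc>u_{13}$. By Jensen's inequality, holding all three remaining debates from $(0,1)$ gives the challenger less than $u_{01}$. This contradicts $V_{01}=u_{01}$ and proves (14).

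Since $u_{31}>u_{22}>0$, we have $V_{21}>0$ and $X_{21}\ge\min\{1,t/\pi_{21}\}V_{21}$. By (14) and Lemma 1(iv),
$$m_{12}<1+q,\qquad m_{12}\pi_{21}=Z_{31}/Z_{12}=\pi_{12}m_{22}\le t(1+q).$$
Therefore $X_{21}\ge m_{12}V_{21}/(1+q)>0$. As $E\le0$, this also shows that $V_{12}<0$.

Finally, (2) gives $Z_{21}V_{21}+2Z_{12}V_{12}+Z_{03}V_{03}\ge Z_{01}V_{01}>0$, and $V_{03}\le V_{12}$ by Lemma 1(ii). Dividing by $Z_{12}$ yields
$$m_{12}V_{21}>(2+1/m_{03})|V_{12}|>(2+1/q)|V_{12}|.$$
Hence $qX_{21}>|V_{12}|\ge-X_{12}$, so $E>0$, a contradiction. QED

**Proof of Proposition 1:** Use induction on the number of rounds left. At any history at which the challenger moves, the belief is atomless. Acceptance cannot have probability zero there. If it did, any type could accept from then on and end with a posterior mean above the current one, which is better than refusing.

Suppose that both responses have positive probability. Let $\mu$ describe the acceptors, let $c$ be the refusers' mean, and let $r=U(c)$. By the induction hypothesis, acceptance has probability one in all later rounds. Beliefs are therefore those of section 3.1, and the incumbent uses an optimal rule.

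Almost every acceptor obtains $v(\theta(q))$, which must be at least $r$. Every type can secure $v(\theta(q))$, so almost every refuser has $v(\theta(q))\le r$. Some such refuser has $q\ge c$, contradicting Lemma 2. The last sentence of the proposition follows from (3). QED

The remaining proofs use the following observation.

**Fact 1** *There are finitely many pure rules, and one that is not optimal stays so after a small change in the numbers $\pi_{wl}$ and $u_{wl}$. Hence strictness survives small changes in the values of $U$ at the finitely many means involved. If $U$ is continuous, it also survives small uniform changes in $\theta$. It is unaffected by increasing affine transformations of $U$.*

**Proof of Lemma 3:** Choose $\gamma>0$ such that (4) holds with a margin of $2\gamma$ for every optimal pure rule. Let $\mathcal Y$ be the set of polynomials $Y(x)=\sum_k\binom nk b_kx^k(1-x)^{n-k}$ with $|b_k|\le1$ such that $Y\ge\gamma$ on $\theta(A)$ and $Y\le-\gamma$ on $\theta(R)$. This set is nonempty, convex, compact and equicontinuous.

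Given $Y\in\mathcal Y$ and the prior $p_j$, let exactly the types with $Y(\theta(q))\ge0$ accept. Fixed neighborhoods of $A$ and $R$ accept and refuse, respectively, whatever $Y$ is. Outside them, the mass and first moment of $p_j$ tend to zero. So the refusal probability, the refusal payoff $r_Y$ and the numbers $\pi_{wl},u_{wl}$ converge to those of the configuration, uniformly in $Y$. For fixed large $j$ they are continuous in $Y$, because $Y$ has finitely many zeros and $p_j$ is atomless.

Map $Y$ to the convex hull of the polynomials $v-r_Y$ generated by the resulting optimal pure rules. This correspondence has a closed graph. By Fact 1, it maps $\mathcal Y$ into itself for large $j$. Kakutani's theorem gives a fixed point.

At the fixed point, the mixture of optimal pure rules is equivalent to an optimal rule, and every type's first response is optimal against it. Let all types accept in later rounds, and attribute later refusals to $q=0$. By (5), the incumbent strictly prefers P in the first round for large $j$. QED

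Priors $p_j$ with positive densities, as Lemma 3 requires, are obtained by smoothing the atoms and adding a vanishing exponential component. Below, $\Phi$ is the standard normal distribution function.

**Fact 2** *Fix $0<a<q_I<b<Q$ and let $H(m)=\Phi((m-q_I)/\sigma)$. For small $\sigma$, every nondegenerate random variable $M\in[0,Q]$ satisfies $E[H(M)]>H(E[M])$ if $E[M]\le a$, and $E[H(M)]<H(E[M])$ if $E[M]\ge b$.*

To see this, take the tangent to $H$ at $m\le a$. On $[0,q_I]\setminus\{m\}$ it is below $H$ by strict convexity. On $[q_I,Q]$ it is at most $H(a)+QH'(a)$, which is below $1/2\le H$ for small $\sigma$. The other case is symmetric.

Posterior means form a martingale. So if $U=H$ and $\mu$ is supported in $[0,Q]$, the incumbent strictly prefers to stop at means of at most $a$ and to continue at means of at least $b$, whatever $n$ is.

**Proof of Proposition 2:** We exhibit strict configurations with $A=\operatorname{supp}\mu$, $R=\operatorname{supp}\nu$ and $\rho$ near one, and apply Lemma 3.

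When the success function is unrestricted, we work with $q_I=1/2$ and $\theta_\infty(q)=\min\{q,1\}$. By Fact 1, we may afterwards replace $\theta_\infty$ with
$$\theta_z(q)=\frac{q}{\big(q^z+(2^z-1)q_I^z\big)^{1/z}}$$
for large $z$. This function satisfies (1), equals $1/2$ at $q_I$, and tends uniformly to $\theta_\infty$.

*(i)* Set $d=2$ for $\theta_\infty$. Set $d=3$ and $q_I=1$ for Tullock debates. In both cases $n\ge d+1$. Assume $\delta\le1/8$.

Let $\nu$ put equal weight on the types with winning probabilities $\delta/2$ and $\delta$, so that $\delta/2<c<1/2$. Let $\mu$ be supported on the types with winning probabilities $\eta=\delta/10$ and $1-\xi$. Choose its weights so that the high type has probability $1-\delta/2$ after an opening loss. The odds on the high type at $(w,l)$ are
$$\frac{2-\delta}{\delta}\Big(\frac{1-\xi}{\eta}\Big)^w\Big(\frac{\xi}{1-\eta}\Big)^{l-1}.$$

Let $\xi\to0$. If $l\ge d$, then $m_{wl}$ tends to the low type's quality, which is below $c$. In the Tullock case the high quality is $(1-\xi)/\xi$, so $m_{01}\to\infty$ while each $m_{w2}$ has a finite limit above 1. In both cases $m_{01}>1/2$, and every other score with $l\le1$ has a higher mean than $(0,1)$.

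For small $\xi$, use the provisional payoff
$$U_0(m)=\begin{cases}0,&m<c,\\ r:=1-9\delta/8,&m=c,\\ 1-\delta,&c<m\le m_{01},\\ 1,&m>m_{01}.\end{cases}$$
The incumbent stops at $(0,1)$, because continuing gives the challenger at least $(1-\delta/2)(1-\xi)^n>1-\delta$. She continues at $(1,l)$ for every $l<d$. At those scores no later payoff exceeds the current one, and the score $(1,d)$, from which all payoffs are zero, can be reached.

For $x\in\{\delta/2,\delta\}$, it follows that
$$v(x)\le(1-x)(1-\delta)+x\big(1-(1-x)^d\big)\le1-\delta-x/2<r.$$
Also, $v(\eta)\ge(1-\eta)(1-\delta)>r$ and $v(1-\xi)\ge(1-\xi)^n>r$. This proves (4). The right side of (5) is at least $1-\delta>r$, so (5) holds for $\rho$ near one.

For $\rho$ near one, under the prior $\rho\nu+(1-\rho)\mu$ an opening win has probability below $\delta$ and an opening loss takes the mean below $c$. So if everyone accepts, the incumbent can keep the challenger's payoff below $\delta$ by holding exactly one debate.

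Now choose a continuous, strictly increasing $G$ for which $U$ is close to $U_0$ at the finitely many means involved, and apply Fact 1 and Lemma 3. The challenger obtains more than $1-2\delta$ in the refusal equilibrium, since every type can refuse. She obtains less than $2\delta$ in any pooling equilibrium. As $\delta$ is arbitrary, (i) follows.

*(ii)* Let $n\ge4$ and $G=\Phi$, and use $\theta_\infty$. Rescale $U$ so that $U(0)=0$ and $U(1)=1$. Then $U$ is strictly convex on $[0,1/2]$ and strictly concave on $[1/2,1]$. Moreover, $U(1/2)=1/2$ and $0.91<U'(0)=U'(1)<1$.

Fix $m\in\{0.1,0.4\}$; the smaller value is needed for Proposition 3. Let $\mu$ be supported on $\{\eta,1-\eta^n\}$, with probability $m$ on the high type after an opening loss. As $\eta\to0$, we have $m_{01}\to m$, while $m_{wl}\to1$ at all other scores with $l\le1$, and $m_{wl}\to0$ if $l\ge2$.

The tangent to $U$ at a point near 1 is positive at 0, and hence lies strictly above $U$ elsewhere on $[0,1]$. So the incumbent continues at all nonfinal scores with $l\le1$ other than $(0,1)$. At $(0,1)$, the value of continuing tends to $m>U(m)$, so she stops. For every optimal rule, $v$ therefore converges uniformly to

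(15) $v^*(x)=(1-x)U(m)+x\varphi(x)$,

where $\varphi(x)\le3x^2-2x^3$ is the probability of at most one loss in $n-1$ debates.

We have $U(m)>0.91m>3m^2-2m^3$, so $v^*(m)<U(m)$. Let $\nu$ be a point mass at some $c$ slightly below $m$. Then
$$v^*(c)<U(c)<v^*(0)<v^*(1),$$
which gives (4) for small $\eta$.

For (5), take $m=0.4$. Here $U'(0.4)>1.03$ and $(1-U(0.4))/0.6<1.01$. For $c$ near 0.4, the convex-concave function $U$ thus starts above its chord over $[c,1]$ and stays strictly above it on $(c,1)$. Hence
$$\rho U(c)+1-\rho<U(\rho c+1-\rho)$$
for each $\rho\in(0,1)$, and (5) holds for small $\eta$.

*(iii)* Let $n\ge5$ and $q_I=1$, let debates be Tullock, and fix $\rho$. Let $\mu$ be supported on the qualities $\eta$ and $Q=\eta^{-3/2}$, with odds $2\eta$ on $Q$. The odds at $(w,l)$ are $2\eta^{1-w+3l/2}(1+O(\eta))$. As $\eta\to0$,
$$m_{00}\to\infty,\qquad m_{11}\to2,\qquad m_{01}=3\eta+o(\eta),\qquad \eta\le m_{wl}\le\eta+3\eta^{5/2-w}\ \text{ if } l\ge2.$$

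Use the provisional payoff $U_0(m)=m+\gamma H(m)$, where $\gamma>0$ and $H$ is as in Fact 2 with $a=1/2$ and $b=3/2$. The linear term does not affect the incumbent's choices. So (5) holds, she stops at $(0,1)$, and she continues at every other nonfinal score with $l\le1$.

Let $v^0(x)$ be type $x$'s expected final posterior mean. For $x=O(\eta)$, the endings contribute as follows:

- the score $(0,1)$ contributes $(1-x)m_{01}$;
- scores with $w=1$ and $l\ge2$ contribute $x\eta+o(\eta^2)$;
- scores with $w\ge2$ and $l\ge2$ contribute $O(\eta^{5/2})$;
- the remaining endings have $w\ge n-1\ge4$ and contribute $O(\eta^4Q)=O(\eta^{5/2})$.

Thus $v^0(x)=m_{01}-2\eta x+o(\eta^2)$. Let $\nu$ be a point mass at $c=m_{01}-4\eta^2$. For small $\eta$,
$$v^0(\theta(c))=m_{01}-6\eta^2+o(\eta^2)<c<m_{01}-2\eta^2+o(\eta^2)=v^0(\theta(\eta)).$$
Also, $v^0(\theta(Q))\ge\theta(Q)^nm_{00}>c$. Hence (4) holds for small $\gamma$.

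Finally, as $\Sigma\to\infty$, the function $1+\Sigma\,[\Phi((m-1)/\Sigma)-1/2]/\Phi'(0)$ tends to $m$ uniformly on $[0,Q]$. Substitute it for the linear term of $U_0$. The result is an increasing affine transformation of $G(m-1)$, where $G$ is a mixture of $N(0,\Sigma^2)$ and $N(0,\sigma^2)$. Fact 1 completes the proof. QED

**Proof of Proposition 3:** In a pooling equilibrium, $v(1)\ge u_{10}>\int v(\theta(q))\,dp$. So $v(\theta(\cdot))$ attains its minimum $r$ on $[0,\infty)$. If $n\le n^*$, Lemma 2 gives $U(q)<r$ at every minimizer $q$, and the test is passed.

For $n\ge4$, use the construction in Proposition 2(ii) with $m=0.1$. Since $x\varphi(x)=(n-1)x^{n-1}-(n-2)x^n$, the derivative of (15) on $[0,0.1]$ is at most
$$-U(0.1)+(n-1)^2x^{n-2}<-0.091+0.09<0.$$
All minimizers of $v^*$ therefore exceed 0.1, and $\min v^*<U(0.1)$.

Fix $\eta$ small, and then take $\rho$ small. Condition (4) was shown above. Condition (5) holds at $\rho=0$ by the tangent argument, since $m_{00}$ is near 1, and so it holds for small $\rho$. After $\theta_\infty$ is replaced by $\theta_z$, Lemma 3 gives a refusal equilibrium for a prior $p$ that can be taken arbitrarily close to $\mu$.

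By Fact 1, the function $v$ of any pooling equilibrium under $p$ is uniformly close to $v^*$. Every minimizer of $v(\theta(\cdot))$ then exceeds 0.1, and the minimum is below $U(0.1)$. Any belief concentrated on these types makes refusal strictly profitable for them. QED

**Proof of Proposition 4:** Let $\nu$ be a point mass at $c=\min R$, and fix $\rho\in(0,1)$ with $\rho>1-\delta$. We construct $\mu$ so that the configuration with sets $A\cup\operatorname{supp}\mu$ and $R$ is strict.

*Step 1: A random walk.* Take $0<t_-<t_+<1$ with $\theta(A\cup R)\subset[t_-,t_+]$, and an integer $k$ with $t_+<k/(k+1)$. Put $\beta=t_-^{k-1}(1-t_+)$ and $\Gamma=8/\beta$.

For a positive integer $K$, define the *height* of a score by $h=w-k(l-K)$. It starts at $kK$, rises by 1 with a win and falls by $k$ with a loss. In an unlimited series, let $\tau$ be the first time at which $h\le0$. Let $j=l-K\ge0$, evaluated at that time.

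A type $x\in[t_-,t_+]$ has negative drift, bounded away from zero. So $\Pr(\tau>n)\to0$ as $n\to\infty$, uniformly in $x$. Before time $\tau$ the height visits $\{1,\dots,k\}$. From there, at most $k-1$ wins followed by a loss take it exactly to zero. Hence $h=0$ at time $\tau$ with probability at least $\beta$.

As $K\to\infty$, Kolmogorov's inequality gives $\tau/K\to k/(k-(k+1)x)$ in probability, uniformly in $x$. Since $-k<h\le0$ at time $\tau$,
$$j/K\to\Lambda(x):=\frac{x}{k-(k+1)x}$$
in the same sense. The function $\Lambda$ is continuous and strictly increasing.

Let $\Delta>0$ be half the distance between $\Lambda(\theta(R))$ and $\Lambda(\theta(A))\cup\{0\}$. Let $J$ be the finite set of integers $j\ge0$ for which $j/K$ is within $\Delta$ of $\Lambda(\theta(R))$. Note that $0\notin J$. Fix $K$ so large that

(16) $\Pr(j\notin J)\le1/(8\Gamma^2)$ for types in $R$, and $\Pr(j\in J)\le\beta/2$ for types in $A$.

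*Step 2: The acceptors.* Let $I=1+\max J$. For small $\zeta>0$ and $i=0,\dots,I$, let $a_i<k/(k+1)<b_i$ be the two solutions in $(0,1)$ of
$$x^k(1-x)=100^i\zeta.$$
The support of $\mu$ consists of the pairs of types with winning probabilities $a_i$ and $b_i$.

We define $\mu$ through its posterior at the score $(0,K)$. There, pair $i$ has probability proportional to $10^{-i^2}$, and its mean quality is
$$c_i=c+\frac{\sigma^2s_i}{q_I-c},\qquad s_i=\begin{cases}-2\ln\Gamma,&i\in J,\\ 2\ln\Gamma,&i\notin J.\end{cases}$$
For small $\sigma$, each $c_i$ lies in $[c/2,(c+q_I)/2]$.

Since $(1-b_i)/(1-a_i)=(a_i/b_i)^k$, the odds within pair $i$ at a score of height $h$ are those at $(0,K)$ multiplied by $(b_i/a_i)^h$. As $\zeta\to0$, the low quality tends to 0, while the high quality and $b_i/a_i$ tend to infinity. The high quality times the odds at $(0,K)$ tends to $c_i$. So the pair's mean tends to infinity for $h\ge1$ and to zero for $h\le-1$, uniformly in $h$ and in $c_i\in[c/2,(c+q_I)/2]$.

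Under type $b_i$, the process $(a_i/b_i)^h$ is a martingale, so $\Pr(\tau<\infty)\le(a_i/b_i)^{kK}$. We can therefore fix $\zeta$, independently of $\sigma$, so that:

- all posterior means exceed $2q_I/(1-\rho)$ when $h\ge1$, and are below $c/2$ when $h\le-1$;
- $(1-a_i)^K>1/2$ for all $i$;
- $\Pr(\tau=\infty)>1/2$ for every type $b_i$.

Consider a score $(kj,K+j)$, which has height zero. There, pair $i$ has mean $c_i$ and probability proportional to $10^{-i^2}100^{ij}$, and hence to $10^{-(i-j)^2}$. Pair $\min\{j,I\}$ thus has probability above $3/4$. The posterior mean is $c+\sigma^2s/(q_I-c)$ for some $s$ with $|s|\le2\ln\Gamma$, where $s\le-\ln\Gamma$ if $j\in J$ and $s\ge\ln\Gamma$ otherwise.

*Step 3: Incentives.* For small $\sigma$, Fact 2 gives (5). It also shows that every optimal rule stops exactly at $\min\{\tau,n\}$.

Recall that $r=U(c)$. The normal tail estimate $\Phi(-y)\sim\Phi'(y)/y$ implies that, as $\sigma\to0$,
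$$U\Big(c+\frac{\sigma^2s}{q_I-c}\Big)\Big/r\to e^s$$
uniformly for bounded $s$. Also, $U(c/2)/r\to0$. So for small $\sigma$ we have $r<1/4$, and the payoff from a stop at time $\tau$ is:

- at most $2\Gamma^2r$ in all cases;
- at most $r/4$ if $j\in J$;
- at least $4r/\beta$ if $j\notin J$ and $h=0$.

By (16), every type in $R$ has
$$v\le r/4+r/4+\Pr(\tau>n),$$
and every type in $A$ has
$$v\ge\big(\beta/2-\Pr(\tau>n)\big)\,4r/\beta.$$
For large $n$, the first bound is below $r$ and the second is above $r$.

For $n\ge K$, type $a_i$ is stopped at $(0,K)$ with probability above $1/2$, so $v(a_i)>2r/\beta>r$. Type $b_i$ ends with a posterior mean above $q_I$ with probability above $1/2$, so $v(b_i)>1/4>r$. This proves (4), and Lemma 3 applies. QED

## References

Bowles, J., and H. Larreguy (2025). Who debates, who wins? At-scale experimental evidence on the supply of policy information in a Liberian election. *American Political Science Review*.

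Brocas, I., and J. D. Carrillo (2007). Influence through ignorance. *RAND Journal of Economics* 38, 931–947.

Casey, K., and R. Glennerster (2024). The incentives to (not) debate in low-information races. Working paper.

Cho, I.-K., and D. M. Kreps (1987). Signaling games and stable equilibria. *Quarterly Journal of Economics* 102, 179–221.

Dye, R. A. (1985). Disclosure of nonproprietary information. *Journal of Accounting Research* 23, 123–145.

Feltovich, N., R. Harbaugh and T. To (2002). Too cool for school? Signalling and countersignalling. *RAND Journal of Economics* 33, 630–649.

Grossman, S. J. (1981). The informational role of warranties and private disclosure about product quality. *Journal of Law and Economics* 24, 461–483.

Gul, F., and W. Pesendorfer (2012). The war of information. *Review of Economic Studies* 79, 707–734.

Harbaugh, R., and E. Rasmusen (2018). Coarse grades: Informing the public by withholding information. *American Economic Journal: Microeconomics* 10, 210–235.

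Henry, E., and M. Ottaviani (2019). Research and the approval process: The organization of persuasion. *American Economic Review* 109, 911–955.

Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101, 2590–2615.

Klunover, D., and J. Morgan (2020). A model of presidential debates. arXiv:1907.01362.

Milgrom, P. R. (1981). Good news and bad news: Representation theorems and applications. *Bell Journal of Economics* 12, 380–391.

Rosar, F. (2017). Test design under voluntary participation. *Games and Economic Behavior* 104, 632–655.

Tullock, G. (1980). Efficient rent seeking. In J. M. Buchanan, R. D. Tollison and G. Tullock (eds.), *Toward a Theory of the Rent-Seeking Society*. Texas A&M University Press.

Verrecchia, R. E. (1983). Discretionary disclosure. *Journal of Accounting and Economics* 5, 179–194.

Wald, A. (1947). *Sequential Analysis*. Wiley.
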